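\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{enumitem}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\diff}{\,\mathrm{d}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\setlist[enumerate]{label={\textnormal{(\alph*)}}, ref={(\alph*)}, leftmargin=*, nosep}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Multiplicity-Induced-Dominancy for Delay Differential-Algebraic Systems: The Scalar Lossless Propagation Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a scalar linear differential equation coupled, through a single delay, with a scalar linear difference equation. Mazanti, Boussaada, Niculescu, and Chitour determined when such a system has a real characteristic root of multiplicity three, showed that the whole spectrum then lies on the vertical line through that root, and computed this spectrum. This note gives a short, self-contained proof of all three statements. Dominance follows from two integrations: a root off the line would produce a non-constant exponential with mean $2$ and mean square modulus $4$, hence with zero variance.
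\end{abstract}

\begin{keyword}
Time-delay systems, multiple characteristic roots, dominant roots, conservation laws.
\end{keyword}

\end{frontmatter}

\section{Introduction}

A signal sent along a lossless line arrives unchanged after a fixed time. For this reason, networks containing such lines are naturally modeled by differential equations coupled with difference equations (see, e.g., \cite{Brayton1968, Hale1993}). This note deals with the smallest model of this kind,
\begin{equation}
\label{System}
\left\{
\begin{aligned}
x'(t) & = a x(t) + b y(t - \tau), \\
y(t) & = c x(t) + d y(t - \tau),
\end{aligned}
\right.
\end{equation}
in which both unknowns are scalar, $a, b, c, d \in \mathbb R$, and $\tau > 0$. Its exponential modes correspond to the complex roots of the characteristic function
\begin{equation}
\label{Delta}
\Delta(s) = s - a - e^{-s\tau}(sd - ad + bc),
\end{equation}
and those which matter most for stability are the rightmost ones.

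\begin{defn}
A root $s_0$ of $\Delta$ is called \emph{dominant} if no root of $\Delta$ has real part larger than $\Real s_0$.
\end{defn}

For several families of delay equations, a real root is automatically dominant once its multiplicity is as large as the family allows, which for \eqref{Delta} means three. This phenomenon is named \emph{multiplicity-induced-dominancy} (MID). It was established for \eqref{System} in \cite{Mazanti2020}, for scalar single-delay retarded equations of any order in \cite{Mazanti2021}, and for retarded and neutral equations together in \cite{Boussaada2022}. The result for \eqref{System} also enters, as a limit case, the study of equations with two delays in \cite{Fueyo2021}. A counterpart with three distinct real roots can be found in \cite{Tamekue2024}.

The purpose of this note is to give a simpler proof of the main result of \cite{Mazanti2020}, stated in full as Theorem~\ref{TheoMain} below. The only substantial point of that result is that, after normalization, all roots are purely imaginary. We obtain it by evaluating two elementary integrals and expanding a square. No estimate on the roots, distinction of cases, or outside result beyond elementary calculus is involved.

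The note has three further sections. Section~\ref{SecMotivation} explains where the two integrals come from. Section~\ref{SecPrevious} reviews the existing proofs, including the classical ones for the equivalent equation $\tan \xi = \xi$. Section~\ref{SecMain} contains the theorem and its complete proof, and does not depend on the two sections before it.

\emph{Notation.} We write $\Real z$, $\Imag z$, and $\overline z$ for the real part, the imaginary part, and the conjugate of $z \in \mathbb C$.

\section{Motivating example}
\label{SecMotivation}

Take $\tau = 1$ and $(a, b, c, d) = (2, -4, 1, -1)$, a choice for which $0$ is a triple root of $\Delta$. The characteristic equation is
\begin{equation}
\label{Normalized}
(2 - z) e^{z} = 2 + z,
\end{equation}
and \eqref{System} can be rearranged as
\[
x(t) = y(t) + y(t-1), \qquad \tfrac12 x'(t) = y(t) - y(t-1).
\]
These two relations give
\[
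\tfrac12 \Real\bigl(\overline{x(t)}\, x'(t)\bigr) = \abs{y(t)}^2 - \abs{y(t-1)}^2.
\]
Therefore the quantities
\begin{align*}
M(t) & = \int_{t-1}^{t} y(\theta) \diff\theta - \frac{x(t)}{2}, \\
E(t) & = \int_{t-1}^{t} \abs{y(\theta)}^2 \diff\theta - \frac{\abs{x(t)}^2}{4}
\end{align*}
are constant along every smooth complex-valued solution.

Along a solution proportional to $e^{zt}$, one also has $M(t) = e^{zt} M(0)$ and $E(t) = e^{2t \Real z} E(0)$. If $\Real z \neq 0$, both quantities must then vanish. On $[t-1, t]$, the function $y$ thus has mean $x(t)/2$ and mean square modulus $\abs{x(t)/2}^2$, which is possible only for a constant function. The proof in Section~\ref{SecMain} makes this observation directly from \eqref{Normalized}, without introducing $M$ or $E$.

\section{Previous results on the location of the roots}
\label{SecPrevious}

We recall four known ways of showing that all solutions of \eqref{Normalized} are purely imaginary.

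\subsection{Proofs from the theory of time-delay systems}

The argument of \cite{Mazanti2020} has three stages. Symmetries first move a hypothetical root off the axis into the first quadrant. The mean value theorem, applied to an auxiliary function and followed by a discriminant computation, then yields $\abs{\Imag z} < 2$. Finally, this bound fixes the sign of the imaginary part of the integrand in the factorization
\[
z - 2 + e^{-z}(z + 2) = z^3 \int_0^1 t (1-t) e^{-zt} \diff t.
\]

In \cite{Boussaada2022}, this integral is identified as a Kummer function, whose zeros are located by a separate theorem based on the method of \cite{Hille1922}. That approach needs more machinery, but covers equations of every order.

\subsection{Proofs through the equation $\tan \xi = \xi$}

Setting $z = 2i\xi$ turns \eqref{Normalized} into $\tan \xi = \xi$, whose complex solutions have long been known to be real. The shortest earlier proofs we know of are the following two.

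The first one, found among the examples of \cite{Hardy1952}, separates real and imaginary parts by means of
\[
\tan(p + iq) = \frac{\sin 2p + i \sinh 2q}{\cos 2p + \cosh 2q}.
\]
A solution $p + iq$ with $pq \neq 0$ would satisfy $\frac{\sin 2p}{2p} = \frac{\sinh 2q}{2q}$, which is excluded by comparing each side with $1$. The case $p = 0$, $q \neq 0$ requires a third inequality, $\abs{\tanh q} < \abs{q}$.

The second one is the Sturm--Liouville argument, which also underlies Lommel's theorem on the zeros of Bessel functions (see \cite[Section~15.25]{Watson1944}). One views $\xi^2$ as an eigenvalue of the problem $-u'' = \xi^2 u$, $u(0) = 0$, $u'(1) = u(1)$, and integrates by parts to obtain
\[
\xi^2 \int_0^1 \abs{u}^2 \diff t = \int_0^1 \abs{u'}^2 \diff t - \abs{u(1)}^2.
\]
This shows that $\xi^2$ is real. Since the boundary term has the unfavorable sign, negative values of $\xi^2$ are ruled out in a further step, using either the Cauchy--Schwarz inequality or the above bound on $\tanh$.

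\section{MID by a variance computation}
\label{SecMain}

The following statement is Theorem~4 of \cite{Mazanti2020}.

\begin{thm}
\label{TheoMain}
Let $a, b, c, d, s_0 \in \mathbb R$ and $\tau > 0$, and define $\Delta$ by \eqref{Delta}.
\begin{enumerate}
\item\label{ItemConditions} The function $\Delta$ has a root of multiplicity $3$ at $s_0$ if and only if
\begin{equation}
\label{Conditions}
a = s_0 + \frac{2}{\tau}, \quad d = -e^{s_0\tau}, \quad bc = -\frac{4}{\tau} e^{s_0\tau}.
\end{equation}
\item\label{ItemDominance} Under \eqref{Conditions}, all complex roots of $\Delta$ have real part $s_0$. In particular, $s_0$ is dominant.
\item\label{ItemRoots} Under \eqref{Conditions}, the roots of $\Delta$ are exactly the numbers $s_0 + \frac{2i}{\tau}\xi$ with $\xi \in \mathbb R$ and $\tan\xi = \xi$.
\end{enumerate}
\end{thm}

\begin{pf}
\ref{ItemConditions} The function $F(s) = e^{s\tau}\Delta(s)$ has the same roots as $\Delta$, with the same multiplicities, and
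\begin{align*}
F(s) & = (s - a)(e^{s\tau} - d) - bc, \\
F'(s) & = \bigl(1 + \tau(s - a)\bigr) e^{s\tau} - d, \\
F''(s) & = \tau\bigl(2 + \tau(s - a)\bigr) e^{s\tau}.
\end{align*}
The only root of $F''$ is simple, so no root of $F$ has multiplicity above $3$. Solving $F''(s_0) = 0$ for $a$, then $F'(s_0) = 0$ for $d$, and then $F(s_0) = 0$ for $bc$, we find that these three equations together are equivalent to \eqref{Conditions}.

\ref{ItemDominance} Assume \eqref{Conditions} and put $z = \tau(s - s_0)$. Then
\[
\tau e^{-s_0\tau} F(s) = (z - 2)(e^z + 1) + 4,
\]
so that $\Delta(s) = 0$ if and only if $(2 - z)e^z = 2 + z$.

Suppose that this equation holds with $\Real z \neq 0$. The function $f(t) = (2 - z)e^{zt}$ satisfies $f(0) = 2 - z$ and $f(1) = 2 + z$. Since $f' = zf$ and $(\abs{f}^2)' = 2 (\Real z) \abs{f}^2$, we have
\begin{align*}
\int_0^1 f(t) \diff t & = \frac{(2 + z) - (2 - z)}{z} = 2, \\
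\int_0^1 \abs{f(t)}^2 \diff t & = \frac{\abs{2 + z}^2 - \abs{2 - z}^2}{2\Real z} = 4.
\end{align*}
As $\abs{f - 2}^2 = \abs{f}^2 - 4\Real f + 4$, it follows that
\begin{equation}
\label{Variance}
\int_0^1 \abs{f(t) - 2}^2 \diff t = 4 - 8 + 4 = 0.
\end{equation}
By continuity, $f(0) = 2$. Thus $z = 0$, a contradiction.

\ref{ItemRoots} By \ref{ItemDominance}, only the values $z = 2i\xi$ with $\xi \in \mathbb R$ remain to be examined. After division by $2e^{i\xi}$, the equation $(2 - z)e^z = 2 + z$ reads
\[
(1 - i\xi)e^{i\xi} = (1 + i\xi)e^{-i\xi}.
\]
The two sides are conjugate, so they are equal if and only if the imaginary part $\sin\xi - \xi\cos\xi$ of the left one is zero. Since $\sin$ and $\cos$ have no common zero, this is equivalent to $\tan\xi = \xi$. \hfill$\square$
\end{pf}

\begin{rem}
Both classical proofs from Section~\ref{SecPrevious} need one argument for the roots $z$ lying on neither coordinate axis and an additional one for the non-zero real roots. Identity \eqref{Variance} excludes all of them at once, in both half-planes. It uses no trigonometric or hyperbolic inequality, no auxiliary boundary value problem, and no integration by parts. Its only appeal to positivity is that a continuous function with zero $L^2$ norm vanishes. In part \ref{ItemConditions}, passing from $\Delta$ to $F$ makes the equations triangular and removes the need for the general multiplicity bound of P\'olya and Szeg\H{o} used in \cite{Mazanti2020}.
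\end{rem}

\begin{rem}
The principles behind \eqref{Variance} are standard. That zero variance forces a function to be constant is the equality case of the Cauchy--Schwarz inequality, or of Jensen's inequality as used for time-delay systems in \cite{Gu2003}. Locating zeros by means of sums or integrals of squares is a classical strategy (see \cite{Hille1922, Gasper1994}), and the closest earlier argument is the Sturm--Liouville proof recalled above. What this note adds is the remark that, for $\Real z \neq 0$, equation \eqref{Normalized} by itself prescribes both the mean and the mean square modulus of a single exponential. We are not aware of an earlier proof along these lines.
\end{rem}

\end{document}
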